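# Achieving Exact Directional Stationarity in Smoothed Polynomial Time from a Single Random Coordinate Step: Pairwise Objectives and Local Max-Cut on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenstein and Hallak showed that one random direction per iteration makes all accumulation points directionally (d-)stationary, but gave no iteration bound for reaching such a point. We prove such bounds for concave piecewise-linear objectives on a box whose variables interact in pairs along an arbitrary graph. This class contains local Max-Cut, so finding a d-stationary corner is PLS-complete.

We assume that the edge weights are independent, with densities on $[-1,1]$ bounded by $\phi$. Each iteration flips one random coordinate if doing so lowers the objective. From any starting corner, this reaches an exactly d-stationary point after $\phi\,n^{O(1)}$ iterations in expectation. The bound persists in the presence of a base method that flips one coordinate at a time by polynomially many threshold tests with logarithmic memory. In particular, the FLIP algorithm for local Max-Cut has polynomial smoothed complexity on every graph under the random, fixed-order and cyclic pivot rules.

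For arbitrary pivot rules we prove the bound $\phi\,n^{O(\log\log n)}$. The best previous bound for FLIP on arbitrary graphs was $\phi\,n^{O(\sqrt{\log n})}$.

## 1 Introduction

### 1.1 Problem formulation

Let $G=([n],E)$ be a simple graph with $n\ge3$. We consider the nonsmooth nonconvex problem
$$
\min_{x\in C}\ h(x):=\langle b,x\rangle-\sum_{uv\in E}|w_{uv}|\,\bigl|x_u-\operatorname{sgn}(w_{uv})\,x_v\bigr|,\qquad C:=[-1,1]^n. \tag{1}
$$
The objective is linear minus convex. Thus (1) is a difference-of-convex (DC) program over a polyhedron, the setting in which feasible-direction methods were developed [2].

A point is d-stationary if no feasible direction has a negative directional derivative. Greenstein and Hallak [8] obtain this property in the limit by adding one random trial step to an arbitrary base method. They identify two limitations: there is no finite-time bound for d-stationarity, and performance depends on the distribution of directions. In their trimmed lasso experiment, directions near the coordinate axes succeed where uniform directions fail.

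Problem (1) is a demanding test of what axis sampling can do. Its d-stationary corners include the locally maximal cuts of a weighted graph as a special case. Finding one is PLS-complete [16], and on some instances every improving sequence of coordinate flips that ends at a solution has exponential length [10].

We therefore use smoothed analysis [18], in which the graph is arbitrary and its weights carry a small amount of noise. Whether coordinate flipping takes polynomial time in this model is a well-known question [1, 4, 6, 10]. As far as we know, it had not been answered on arbitrary graphs for any pivot rule.

**Main contributions.** All results concern (1) under Assumptions A1 and A2 below.

- **Exact d-stationarity in polynomial time.** One random coordinate step per iteration reaches a d-stationary corner after $\phi\,n^{O(1)}$ expected iterations. The same holds for every fair scanning rule of polynomial size (Definition 3.1 and Theorem 4.1).
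- **An oracle-independent bound.** The longest sequence of improving flips has expected length $\phi\,n^{O(\log\log n)}$. This bounds the iteration count with any base oracle that makes improving single-coordinate flips (Theorem 4.7).
- **Consequences for local search.** FLIP with the random, fixed-order, cyclic or a nearly steepest pivot rule has polynomial smoothed complexity on all graphs. Both bounds extend to Boolean constraint problems of arity two (Section 5).

### 1.2 Mathematical preliminaries

**Assumption A1.** The weights $w_e$, $e\in E$, are independent. Each has a density on $[-1,1]$ bounded by $\phi$, so that $\phi\ge1/2$.

**Assumption A2.** The vector $b\in[-n,n]^n$ and the starting point $x^0\in\{\pm1\}^n$ are arbitrary measurable functions of $w$.

The densities are unknown to the algorithm, and pairs outside $E$ receive no noise. Constants in $O(\cdot)$ are absolute.

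**Definition 1.1 (D-stationarity).** A point $x\in C$ is *d-stationary* if $h'(x;d)\ge0$ for every $d$ such that $x+td\in C$ for some $t>0$.

We call the points of $\{\pm1\}^n$ *corners*. A *flip* of $v$ reverses the sign of $x_v$. At a corner, define the *field* and the *gain* of $v$ by
$$
F_v(x):=b_v+\sum_{u:\,uv\in E}w_{uv}x_u,\qquad g_v(x):=2x_vF_v(x).
$$

**Lemma 1.2 (Proof in Appendix A).** At every corner,
$$
h(x)=\langle b,x\rangle+\sum_{uv\in E}w_{uv}x_ux_v-\sum_{e\in E}|w_e|. \tag{2}
$$
Flipping $v$ lowers $h$ by $g_v(x)$. A corner is d-stationary if and only if $g_v(x)\le0$ for all $v$, and it is then a local minimizer of (1).

A flip is *improving* if its gain is positive, and *$\varepsilon$-slow* if its gain lies in $(0,\varepsilon]$. A sequence of improving flips has fewer than $2^n$ terms. By (2), its total gain is at most $3n^2$.

For corners $x,x'$, let $D_v(x,x')\in\{0,\pm1\}^E$ have entry $(x'_u-x_u)/2$ on each edge $uv$, and entry $0$ on edges not incident to $v$. Then
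$$
F_v(x')-F_v(x)=2\langle D_v(x,x'),w\rangle. \tag{3}
$$

**Lemma 1.3 (Two flips of one coordinate; cf. [6]).** Suppose that a sequence of flips contains $\varepsilon$-slow flips of $v$ at $x$ and at $x'$. Then $|\langle D_v(x,x'),w\rangle|\le\varepsilon/2$. If they are consecutive flips of $v$, then $D_v(x,x')\ne0$.

*Proof.* Both fields in (3) have absolute value at most $\varepsilon/2$. At consecutive improving flips of $v$, they are nonzero and have opposite signs. ∎

**Remark 1.4 (Max-Cut).** For $b=0$, expression (2) is a constant minus twice the weight of the cut defined by $x$. Improving flips are then exactly the steps of the FLIP algorithm.

## 2 Related Work

Table 1 compares the bounds on the number of flips.

**Directional stationarity.** Pang, Razaviyayn and Alvarado [12] compute d-stationary points of structured DC programs. Beck and Hallak [2] use deterministic and randomized feasible directions over polyhedra, and [8] treats general convex sets by random exploration. These methods attain exact d-stationarity at accumulation points. The sequel [9] proves finite-time bounds for approximate d-stationarity under curvature conditions on the feasible set. Our problem class is narrower, and our conclusion is exact termination.

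**Smoothed analysis of FLIP.** Polynomial bounds are known for graphs of logarithmic degree [5, 7], graphs of small arboricity [17], and complete graphs with all edges perturbed [1, 3]. For arbitrary graphs, Etscheid and Röglin [6] proved a quasi-polynomial bound, which Chen et al. [4] improved to $\phi\,n^{O(\sqrt{\log n})}$. If three coordinates may move at once, smoothed instances can have improving sequences of length $2^{\Omega(\sqrt n)}$ [10].

**Techniques.** From [6] we take the pairing of two flips of one coordinate, the loss of a factor two in the rank, and the search for a stretch with many repetitions. The last idea is also central to [1]. Sorting such pairs by their length is used in [4]. Lemma 4.4 is an adaptive form of a standard density bound [14]. The count in Lemma 4.5 is a variant of a lemma of Goemans reported in [13]. The separated families of Section 4.2 resemble centered colorings [11], and the recursion that counts them is similar in spirit to [15].

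The two new arguments are the reconstruction of a run from the exact values of a few linear forms, and a counting recursion that uses the randomness of a weight again in each disjoint time interval.

*Table 1: Smoothed bounds for FLIP.*

| Work | Graphs | Pivot rules | Number of flips |
|---|---|---|---|
| [5, 7] | degree $O(\log n)$ | all | polynomial |
| [1, 3] | complete | all | polynomial |
| [6] | all | all | quasi-polynomial |
| [4] | all | all | $\phi\,n^{O(\sqrt{\log n})}$ |
| Theorem 4.1 | all | random, fixed-order, cyclic, nearly steepest | $\phi\,n^{O(1)}$ |
| Theorem 4.7 | all | all | $\phi\,n^{O(\log\log n)}$ |

## 3 The Random Coordinate Step

A *base oracle* $\mathcal O$ receives a corner and either returns it or makes one improving flip. Algorithm 1 combines such an oracle with one random trial.

> **Algorithm 1 (Random coordinate exploration).** Input: a corner $x^0$ and a base oracle $\mathcal O$. For $k=0,1,2,\dots$:
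> 1. Draw $u^k$ uniformly from $[n]$, independently of the data and the past.
> 2. If flipping $u^k$ lowers $h$, let $x^{k+1}$ be the flipped point.
> 3. Otherwise, set $x^{k+1}:=\mathcal O(x^k)$.

The choice $\mathcal O(x)=x$ gives exploration alone. Our polynomial bound covers the following class of oracles.

**Definition 3.1 (Scanning rule).** A *scanning rule of size $M$* has a memory $q\in[M]$ and a random *seed* independent of $w$. For every iteration $k$ and memory value $q$, the seed specifies:

- a list of at most $M$ *tests* $(v,\theta)\in[n]\times[0,\infty)$;
- the next memory value, as a function of the outcome of the iteration.

A test $(v,\theta)$ *succeeds* if $g_v(x^k)>\theta$. The rule flips the coordinate of the first successful test, if there is one. The *outcome* is the position of that test, or "none".

The rule is *fair* if every iteration starting at a corner that is not d-stationary makes a flip with probability at least $1/n$, conditionally on $w$ and the run so far.

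If $\mathcal O$ is a scanning rule of size $M$, then Algorithm 1 is a fair scanning rule of size $M+1$. Indeed, one places the test $(u^k,0)$ at the head of each list.

**Remark 3.2 (Comparison with [8]).** The procedure of [8] uses directions of full support, random step lengths and a quadratic decrease test. Algorithm 1 uses axis directions, the maximal feasible step and simple decrease. In addition, [8] keeps the better of the exploration point and the oracle point. Applied to flips, that selection is covered by Theorem 4.7, but not in general by Theorem 4.1.

## 4 Convergence Analysis

Let $T$ be the first $k$ for which $x^k$ is d-stationary. The two subsections are independent. Proofs of the auxiliary lemmas are in Appendices A and B.

### 4.1 A polynomial bound

**Theorem 4.1 (Exact d-stationarity in polynomial time).** Under A1 and A2, every fair scanning rule of size $M$ satisfies
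$$
\mathbb E\,T\le\phi\,(nM)^{O(1)}.
$$
In particular, Algorithm 1 with $\mathcal O(x)=x$ satisfies $\mathbb E\,T\le\phi\,n^{O(1)}$.

A long run contains a stretch of slow flips. By Lemma 1.3, such a stretch makes some number $r$ of independent linear forms in $w$ small. A union bound over stretches pays $\log n$ bits for each flip, and there may be far more than $r$ flips.

We pay only for the first flip of a coordinate and for flips that give it a new linear form. The remaining flips are recovered by simulating the rule from the exact values of the forms already found. The simulation also needs one real offset per coordinate, which accounts for $b$ and for the coordinates that do not move. Lemma 4.5 shows that a few answers about each offset suffice.

Call a nonempty sequence of coordinates *repetitive* if at least one quarter of its distinct coordinates occur at least twice.

**Lemma 4.2 (Repetition).** Every sequence of at least $4n^2$ coordinates has a repetitive stretch of consecutive terms.

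**Lemma 4.3 (Rank).** For each $v$, let $W_v\subseteq\mathbb R^E$ be a subspace whose vectors are supported on edges incident to $v$. Then $\dim\sum_vW_v\ge\frac12\sum_v\dim W_v$.

**Lemma 4.4 (Adaptive anti-concentration).** Let $z\mapsto A(z)$ be a Borel map from a Borel set $Z\subseteq[-\varepsilon/2,\varepsilon/2]^r$ to matrices of rank $r$ in $\{0,\pm1\}^{r\times E}$. Under A1,
$$
\mathbb P\bigl(A(z)w=z\ \text{for some }z\in Z\bigr)\le(\phi\varepsilon)^r.
$$

**Lemma 4.5 (Locating an offset).** Let $\Omega\subset\mathbb R$ be a known finite set, and let $y\in\mathbb R$ be unknown. Let $W^0\subset\dots\subset W^\kappa$ be subspaces of $\mathbb R^E$ with $\dim W^j=j$ and $\kappa<n$. Set
$$
\mathcal T^j:=\bigl\{\omega-2\langle d,w\rangle:\ \omega\in\Omega,\ d\in W^j\cap\{0,\pm1\}^E\bigr\}.
$$
There is a deterministic procedure with the following properties.

1. At stage $j=0,\dots,\kappa$, it receives $W^j$ and the restriction of $\langle\cdot,w\rangle$ to $W^j$. It then asks questions about $y$ until it knows the sign of $y-\tau$ for every $\tau\in\mathcal T^j$.
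2. It asks at most $4\kappa+1$ questions in total, each with at most $16n|\Omega|+1$ possible answers.

Set
$$
N:=64n^3,\qquad U:=64nN^2M^2,
$$
and divide the iterations into consecutive *epochs* of length $N$.

**Proposition 4.6 (Slow repetitive runs are unlikely).** Fix the seed, an epoch and $\varepsilon>0$. Outside a set of weights of probability at most $2U^{27}\phi\varepsilon$, the following holds. For every $b$, every interval of iterations in the epoch, and every corner and memory value at the start of that interval, the flips made during the interval are not both repetitive and all $\varepsilon$-slow.

*Proof.* Consider a run over such an interval whose flips are repetitive and $\varepsilon$-slow. All terms below refer to this interval.

*Step 1: classification of flips.* Let $S$ be the set of flipped coordinates. For $v\in S$, let $x^{(v)}$ be the corner just before its first flip, and put $y_v:=F_v(x^{(v)})$. At a later corner $x$, write $d_v(x):=D_v(x^{(v)},x)$. By (3),
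$$
F_v(x)=y_v+2\langle d_v(x),w\rangle. \tag{4}
$$
The entry of $d_v(x)$ on an edge $uv$ is the sum of the new signs given to $u$ since the first flip of $v$. Hence $d_v(x)$ is determined by the signed flips of the interval.

Set $W_v:=\{0\}$ at the first flip of $v$. A later flip of $v$, made at $x$, is *routine* if $d_v(x)\in W_v$. Otherwise it is *innovative*, and we replace $W_v$ by the span of $W_v$ and $d_v(x)$.

Let $\kappa_v<n$ be the final dimension of $W_v$. Put $\rho:=\sum_v\kappa_v$, and let $r$ be the final dimension of $\sum_vW_v$. By Lemma 1.3, the second flip of a coordinate is innovative, so $\rho\ge|S|/4$. Lemma 4.3 now gives
$$
r\ge1,\qquad \rho\le2r,\qquad |S|\le8r. \tag{5}
$$

Go through the vectors of the innovative flips in time order, and keep each one that is independent of those already kept. The kept vectors are the rows of a matrix $A$ of rank $r$. By Lemma 1.3,
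$$
z:=Aw\in[-\varepsilon/2,\varepsilon/2]^r.
$$

*Step 2: reconstruction.* Let $\Omega$ consist of the numbers $\pm\theta/2$, where $\theta$ ranges over the thresholds in all lists of the epoch. Then $|\Omega|\le2NM^2$. We describe a decoder that knows $G$, the seed and $z$, but not $w$ or $b$. It also receives the following *advice*:

- (a) the endpoints of the interval and the initial memory;
- (b) for each first or innovative flip, its iteration, its position in the list, and the new sign;
- (c) in time order, the answers to the questions of Lemma 4.5, applied for each $v\in S$ to $y_v$ and the successive spaces $W_v$.

The decoder processes the iterations in order and keeps track of the memory. For every coordinate $v$ flipped so far, it maintains $x_v$, $d_v(x)$, $W_v$ and the restriction of $\langle\cdot,w\rangle$ to $W_v$. It also maintains the comparisons with $y_v$ supplied by Lemma 4.5.

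Suppose first that the iteration is listed in (b). The advice then gives the flip. If the flip is innovative, the decoder computes its vector. Either this vector is the next row of $A$, and its value is the next entry of $z$, or it is a linear combination of earlier rows, and its value follows by linearity. For a first or innovative flip alike, the decoder then runs the next stage of Lemma 4.5 for that coordinate.

Suppose next that the iteration is not listed in (b). Call a test $(v,\theta)$ *decidable* if $v$ has already been flipped and $d_v(x)\in W_v$. By (4), such a test succeeds exactly when
$$
x_v\Bigl(y_v-\bigl[x_v\theta/2-2\langle d_v(x),w\rangle\bigr]\Bigr)>0.
$$
The number in square brackets belongs to the current set $\mathcal T^j$ for $v$, so the decoder can evaluate the test.

The true run makes a routine flip or no flip at this iteration. Its first successful test, if there is one, is therefore decidable. The decoder obtains the true outcome by taking the first successful decidable test, or "none" if there is no such test.

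By induction, the decoder recovers all flips, and hence $A$.

*Step 3: the union bound.* By (5), part (b) has $|S|+\rho\le10r$ entries, and part (c) has at most $4\rho+|S|\le16r$ entries. Part (a) has at most $N^2M$ values. An entry of (b) has at most $2NM$ values, and an entry of (c) has at most $32nNM^2+1$. After padding with a blank symbol, there are at most $U^{1+26r}\le U^{27r}$ advice strings for a given $r$.

Fix $r$ and an advice string, and run the decoder on an arbitrary $z\in[-\varepsilon/2,\varepsilon/2]^r$. Declare failure if the advice is inconsistent or the output does not have $r$ rows. The decoder branches on finitely many comparisons of affine functions of $z$. It therefore defines a Borel map $z\mapsto A(z)$ on the Borel set where it does not fail.

For the true advice and the true $z$, we have $A(z)w=z$. By Lemma 4.4, the exceptional weights have probability at most
$$
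\min\Bigl\{1,\ \sum_{r\ge1}(U^{27}\phi\varepsilon)^r\Bigr\}\le2U^{27}\phi\varepsilon. \qquad ∎
$$

*Proof of Theorem 4.1.* Call an epoch *idle* if it contains fewer than $4n^2$ flips and ends at a corner that is not d-stationary. By fairness, the conditional expected time to make $4n^2$ flips or reach d-stationarity is at most $4n^3$. By Markov's inequality, each epoch is idle with conditional probability at most $1/16$ given the past. Hence at least $J/2$ of the first $J$ epochs are idle with probability at most $2^J16^{-J/2}=2^{-J}$.

Fix $J\ge1$ and put $\varepsilon:=12n^2/J$. The total gain is at most $3n^2$, so fewer than $J/4$ epochs contain a flip of gain above $\varepsilon$.

Suppose that $T>JN$ and that fewer than $J/2$ of the first $J$ epochs are idle. Then at least $J/4$ of them contain $4n^2$ or more flips, all $\varepsilon$-slow. By Lemma 4.2 and Proposition 4.6, a given epoch has this property with probability at most $2U^{27}\phi\varepsilon$. Applying Markov's inequality to the number of such epochs gives
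$$
\mathbb P(T>JN)\le2^{-J}+\frac{96n^2U^{27}\phi}{J}.
$$
For $J>2^{n+2}$ the second term can be omitted, because the whole run has fewer than $2^n$ flips. Consequently,
$$
\mathbb E\,T\le N\sum_{J\ge0}\mathbb P(T>JN)\le N\bigl(2+96n^2(n+3)U^{27}\phi\bigr). \qquad ∎
$$

### 4.2 Arbitrary oracles

Let $\Lambda(w)$ be the greatest length of a sequence of improving flips, over all starting corners and all $b\in[-n,n]^n$.

**Theorem 4.7 (Oracle-independent bound).** Under A1,
$$
\mathbb E\,\Lambda\le\phi\,n^{O(\log\log n)}.
$$
Under A1 and A2, Algorithm 1 with any base oracle satisfies $\mathbb E\,T\le n\,\mathbb E\,\Lambda$. The oracle may know all the data and have unlimited memory.

An arbitrary oracle cannot be simulated, so here we pay for every flip. In return, we use many more constraints than the rank alone would allow. For fixed $w$, constraints in disjoint time intervals reduce the number of admissible words independently, even if they involve the same weights. A constraint therefore needs a weight that is new only within its own interval.

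A *word* is any sequence $X=((v_1,s_1),\dots,(v_\ell,s_\ell))$ over the alphabet $[n]\times\{\pm1\}$. A sequence of flips gives a word, in which $s_i$ is the new sign of $v_i$.

An *arc of $v$* is an interval of positions $\alpha=[p,q]$ whose endpoints are consecutive occurrences of $v$. Its vector $d_\alpha\in\mathbb Z^E$ vanishes on edges not incident to $v$, and
$$
d_\alpha(uv):=\sum_{p<i<q,\ v_i=u}s_i .
$$
This vector depends only on the letters in $\alpha$. The arc is *small* if $|\langle d_\alpha,w\rangle|\le\varepsilon/2$. By Lemma 1.3, every arc in a sequence of $\varepsilon$-slow flips is small and has a nonzero vector.

**Definition 4.8 (Separated family).** A family $\mathcal A$ of arcs of $X$ is *separated* if it can be ordered, and each $\alpha\in\mathcal A$ can be given an interval $R(\alpha)\supseteq\alpha$ and an edge $e(\alpha)$, so that:

- $d_\alpha(e(\alpha))\ne0$;
- every earlier $\beta\in\mathcal A$ is either disjoint from $R(\alpha)$, or lies in $R(\alpha)$ and satisfies $d_\beta(e(\alpha))=0$.

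This property does not depend on $w$.

**Lemma 4.9 (Large separated families; proof in Appendix B).** Let $L=2^H\ge4n$. Every word of length $L$ whose arcs all have nonzero vectors has a separated family of at least $L/(192\log_2H)$ arcs.

**Proposition 4.10 (Counting).** Let $L\ge1$ and $K,\varepsilon>0$. Under A1, the probability that some word of length $L$ has a separated family of at least $L/K$ small arcs is at most
$$
2L^2|E|\,(16n)^K\phi\varepsilon.
$$

*Proof.* Put $\lambda:=(16n)^K$. For $\ell\le L$, define
$$
Z_\ell:=\sum_{(X,\mathcal A)}\lambda^{|\mathcal A|},
$$
where $X$ ranges over words of length $\ell$, and $\mathcal A$ over the separated families of small arcs of $X$. The empty family is included.

For $e\in E$, let $Z_{\ell,e}>0$ be the part of this sum in which $d_\beta(e)=0$ for all $\beta\in\mathcal A$. Obtain $Y_{\ell,e}$ from $Z_{\ell,e}$ by multiplying the term of $(X,\mathcal A)$ by the number of small arcs $\alpha$ of $X$ with $d_\alpha(e)\neq0$.

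*Step 1: a good event.* Condition on all weights except $w_e$. This fixes the set of pairs counted by $Z_{\ell,e}$. Each word has at most $\ell$ arcs, and an arc with $d_\alpha(e)\ne0$ is small with conditional probability at most $\phi\varepsilon$. Therefore $\mathbb E[Y_{\ell,e}/Z_{\ell,e}]\le\ell\phi\varepsilon$. By Markov's inequality,
$$
\sum_{\ell\le L}\sum_{e\in E}\frac{Y_{\ell,e}}{Z_{\ell,e}}\le\frac1{2\lambda} \tag{6}
$$
holds except with probability $2\lambda L^2|E|\phi\varepsilon$. Fix $w$ satisfying (6).

*Step 2: a recursion.* Let $\ell\ge2$, and consider a pair counted by $Z_\ell$, with an order as in Definition 4.8. There are two cases.

Suppose that $\mathcal A$ is empty, or that its last arc $\alpha$ has $R(\alpha)\ne[1,\ell]$. Then $X$ can be cut into two nonempty words without cutting an arc of $\mathcal A$. In the second situation, cut at an end of $R(\alpha)$. Both resulting families are separated, as one sees by intersecting the intervals $R(\cdot)$ with each part.

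Otherwise $R(\alpha)=[1,\ell]$, and all other arcs of $\mathcal A$ vanish on $e(\alpha)$. Removing $\alpha$ leaves a pair counted by $Z_{\ell,e(\alpha)}$.

Combining the two cases, and using (6) and $Z_{\ell,e}\le Z_\ell$, we get
$$
Z_\ell\le\sum_{i=1}^{\ell-1}Z_iZ_{\ell-i}+\lambda\sum_eY_{\ell,e}\le\sum_{i=1}^{\ell-1}Z_iZ_{\ell-i}+\tfrac12Z_\ell .
$$
Since $Z_1=2n$, induction and the recurrence for the Catalan numbers $\mathrm{Cat}_j\le4^j$ give
$$
Z_\ell\le2^{\ell-1}\mathrm{Cat}_{\ell-1}(2n)^\ell<(16n)^\ell .
$$
A single family of at least $L/K$ arcs would contribute at least $\lambda^{L/K}=(16n)^L$ to $Z_L$. Hence no such family exists when (6) holds. ∎

*Proof of Theorem 4.7.* Choose $L=2^H$ with $4n\le L<8n$, and put $K:=192\log_2H$.

If $\Lambda\ge JL$, split the first $JL$ flips of a longest sequence into $J$ stretches of length $L$. One stretch has total gain at most $\varepsilon:=3n^2/J$. By Lemmas 1.3 and 4.9, its word has a separated family of at least $L/K$ small arcs. Proposition 4.10 gives
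$$
\mathbb P(\Lambda\ge JL)\le\frac{6n^2L^2|E|(16n)^K\phi}{J}.
$$
Since $\Lambda<2^n$, summing over $J\le2^n$ yields
$$
\mathbb E\,\Lambda\le L+6n^2(n+1)L^3|E|(16n)^K\phi=\phi\,n^{O(\log\log n)}.
$$
Finally, each iteration of Algorithm 1 before time $T$ makes a flip with conditional probability at least $1/n$. Thus $\mathbb E\,\Lambda\ge\frac1n\sum_{k\ge0}\mathbb P(T>k)=\mathbb E\,T/n$. ∎

## 5 Oracle Instantiations

### 5.1 Pivot rules for FLIP

A scanning rule whose lists all contain every test $(v,0)$ is fair even without exploration. The following rules are of this kind.

- **Random.** Each list is an independent uniform permutation of the tests $(v,0)$. The flipped coordinate is uniform among the improving ones, and $M=n$.
- **Fixed-order.** Each list is $(1,0),\dots,(n,0)$, and $M=n$.
- **Cyclic.** The memory holds the last flipped coordinate, and the list continues cyclically from it. Again $M=n$.
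- **Nearly steepest.** Fix $\eta\in(0,1]$. Take the thresholds $4n(1+\eta)^{-j}$, $j=0,1,\dots$, until one is at most $2^{-n^2}$, and then the threshold $0$. For each threshold in turn, list all coordinates. Here $M=O(n^3/\eta)$. All gains are below $4n$, so the selected gain is within a factor $1+\eta$ of the best whenever the best exceeds $2^{-n^2}$.

Theorems 4.1 and 4.7 and Remark 1.4 give the following result.

**Theorem 5.1 (Local Max-Cut).** Let $G$ be any graph with weights satisfying A1, and let the initial cut depend arbitrarily on the weights. The expected number of FLIP steps is at most:

- $\phi\,n^{O(1)}$ under the random, fixed-order and cyclic rules;
- $\phi\,(n/\eta)^{O(1)}$ under the nearly steepest rule;
- $\phi\,n^{O(\log\log n)}$ under every pivot rule.

### 5.2 Boolean constraints of arity two

Allowing $b$ to depend on $w$ makes the results apply when each perturbed coefficient affects both linear and quadratic terms. Consider maximizing $\sum_ja_j\psi_j(x)$ over $\{\pm1\}^n$. Each $\psi_j$ is a $\{0,1\}$-valued predicate of one or two variables, and each predicate appears at most once on each set of variables. Examples are weighted Max-2SAT and Max-Directed-Cut.

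**Theorem 5.2.** If the $a_j$ are independent with densities on $[-1,1]$ bounded by $\phi$, then the bounds of Theorem 5.1 hold for single-variable local search on this objective.

*Proof.* Expand $-\frac18\sum_ja_j\psi_j$ as a multilinear polynomial. In each $\psi_j$, every nonconstant coefficient lies in $\{0,\pm\frac14,\pm\frac12\}$. There are at most $16$ predicates per pair and $4$ per single variable.

Let $E$ consist of the pairs on which some predicate has a nonzero quadratic coefficient. The resulting coefficients $w_{uv}$ lie in $[-1,1]$ and have densities at most $32\phi$. They are independent because they involve disjoint sets of the $a_j$. The linear coefficients lie in $[-n,n]$.

The objective thus has the form (2) up to a constant. The vector $b$ need not be a function of $w$ alone. This does not affect the proofs, because Propositions 4.6 and 4.10 hold simultaneously for all $b$ and all starting corners, and the rules of Section 5.1 flip at every nonoptimal corner. Rescaling the thresholds by $1/8$ preserves the size of a scanning rule. ∎

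## 6 Conclusions and Limitations

**Conclusions.** For the pairwise problem (1) with perturbed weights, one random coordinate step per iteration gives exact d-stationarity in expected polynomial time. The method uses only function comparisons, and the guarantee needs no condition on the graph. The same proof settles the smoothed complexity of FLIP on arbitrary graphs as polynomial for the random, fixed-order and cyclic rules. For arbitrary rules, the exponent falls from $O(\sqrt{\log n})$ to $O(\log\log n)$.

**Limitations.** We do not prove a polynomial bound for all pivot rules. In particular, exact steepest descent is covered only by Theorem 4.7, since it compares two unknown offsets and Lemma 4.5 treats one at a time. The constants in both exponents are large and have not been optimized.

The proofs use pairwise interactions and moves between adjacent corners. They do not cover oracles that flip several coordinates at once, or the general Lipschitz objectives of [8].

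## Appendix A: Proofs for Sections 1 and 4.1

*Proof of Lemma 1.2.* Let $s=\pm1$ and $x_u,x_v\in[-1,1]$. If at least one of $x_u,x_v$ equals $\pm1$, then $|x_u-sx_v|=1-sx_ux_v$. Hence (2) holds on every edge of the cube. This gives the formula for the gain, and shows that $h'(x;-x_ve_v)=-g_v(x)/2$, where $e_v$ is the $v$th unit vector.

The directions $-x_ve_v$ generate the feasible cone at $x$. Since $h$ is concave, $h'(x;\cdot)$ is superadditive and positively homogeneous. It is therefore nonnegative on the cone exactly when it is nonnegative on these generators.

Finally, $h$ is piecewise linear, so $h(x+d)=h(x)+h'(x;d)$ for all sufficiently small $d$. A d-stationary corner is thus a local minimizer. ∎

*Proof of Lemma 4.2.* Suppose that no stretch is repetitive. Let $S_1,S_2$ be the sets of coordinates in the two halves of a stretch, and let $S$ be their union. Every element of $S_1\cap S_2$ is repeated, so
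$$
|S_1|+|S_2|=|S|+|S_1\cap S_2|<\tfrac54|S|.
$$
By induction, a stretch of length $2^j$ has at least $(8/5)^j$ distinct coordinates. For $j=2\lceil\log_2n\rceil$ we have $2^j\le4n^2$ and $(8/5)^j>n$, a contradiction. ∎

*Proof of Lemma 4.3.* Let $\pi_v^+$ be the coordinate projection onto the edges $uv$ with $u>v$, and $\pi_v^-$ the projection onto those with $u<v$. Then $\dim W_v\le\dim\pi_v^+W_v+\dim\pi_v^-W_v$. Reversing the order of $[n]$ if necessary, assume that
$$
\sum_v\dim\pi_v^+W_v\ge\tfrac12\sum_v\dim W_v.
$$
Choose $W_v'\subseteq W_v$ that $\pi_v^+$ maps isomorphically onto $\pi_v^+W_v$. It suffices to show that the sum of the $W'_v$ is direct.

Suppose that $\sum_vc_v=0$ with $c_v\in W'_v$, and let $v$ be the largest index with $c_v\ne0$. An edge $uv$ with $u>v$ receives contributions only from $c_v$ and from $c_u=0$. Thus $\pi_v^+c_v=0$, which forces $c_v=0$, a contradiction. ∎

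*Proof of Lemma 4.4.* Let $A$ be a fixed integer matrix of rank $r$ with $r$ rows. Choose $r$ columns with nonzero determinant, and condition on the weights of the other columns. The determinant has absolute value at least one, so $Aw$ has a density bounded by $\phi^r$.

The sets $Z_A:=\{z\in Z:A(z)=A\}$ form a finite Borel partition of $Z$. The event in the lemma is $\bigcup_A\{Aw\in Z_A\}$. Its probability is at most
$$
\phi^r\sum_A\operatorname{vol}(Z_A)\le(\phi\varepsilon)^r. \qquad ∎
$$

*Proof of Lemma 4.5.* Put $Q:=4n$. The procedure keeps an open interval $I$ containing $y$, initially $\mathbb R$. If it ever learns $y$ exactly, it asks no further questions. Otherwise, stage $j$ ends when $I\cap\mathcal T^j=\emptyset$, at which point all required signs are known.

While the stage continues, define for each $\omega\in\Omega$
$$
X_\omega:=I\cap\bigl\{\omega-2\langle d,w\rangle:\ d\in W^j\cap\{0,\pm1\}^E\bigr\}.
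$$
For each nonempty $X_\omega$, divide its convex hull into $Q$ closed intervals of equal length. In each of these intervals that meets $X_\omega$, mark the least and the greatest point of $X_\omega$. There are at most $8n|\Omega|$ marks.

Ask which mark equals $y$, or else which component of $I$ with the marks removed contains $y$. In the second case, replace $I$ by that component. The question has at most $16n|\Omega|+1$ answers.

At most $\kappa+1$ questions end a stage. After any other question, the new interval still contains an unmarked point of some $X_\omega$. That point lies strictly between two marks at distance at most $\delta/Q$, where $\delta:=\operatorname{diam}X_\omega>0$. The new interval, and every later one, therefore has length at most $\delta/Q$.

The questions that do not end a stage thus produce numbers $\delta_1,\dots,\delta_J$ with
$$
0<\delta_{i+1}\le\delta_i/Q,\qquad \delta_i=2\langle c_i,w\rangle,\qquad c_i\in W^\kappa\cap\{-2,\dots,2\}^E.
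$$
It remains to show that $J\le3\kappa$. If $\kappa=0$, then $J=0$.

Suppose that $\kappa\ge1$ and $J\ge3\kappa$. Consider the $Q^{3\kappa}$ sums $\sum_{i\le3\kappa}a_ic_i$ with $a_i\in\{0,\dots,Q-1\}$. Their inner products with $w$ are distinct, because $(Q-1)\sum_{i'>i}\delta_{i'}<\delta_i$. Hence the sums are distinct.

Each entry of such a sum takes at most $12\kappa Q$ integer values. A vector of $W^\kappa$ is determined by a suitable fixed set of $\kappa$ entries. Therefore $Q^{3\kappa}\le(12\kappa Q)^\kappa$, that is, $16n^2\le12\kappa$. This contradicts $\kappa<n$. ∎

## Appendix B: Proof for Section 4.2

*Proof of Lemma 4.9.* Put $\gamma:=\log_2H\ge1$.

*Step 1: reduction to coordinates.* Call a family *weakly separated* if it has an order and intervals $R(\alpha)\supseteq\alpha$ with the following property. Every arc earlier than $\alpha$ is either disjoint from $R(\alpha)$, or lies in $R(\alpha)$ and belongs to a different coordinate than $\alpha$.

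Every weakly separated family has a separated subfamily of at least one quarter of its size. To see this, choose for each arc $\alpha$ of $v$ an edge $e(\alpha)=uv$ with $d_\alpha(uv)\ne0$. Color the coordinates red or blue, independently and uniformly. Keep $\alpha$ if $v$ is red and $u$ is blue. Some coloring keeps at least one quarter of the arcs.

If $\alpha$ is kept, any earlier kept arc $\beta\subseteq R(\alpha)$ belongs to a red coordinate other than $v$. That coordinate is not an endpoint of $e(\alpha)$, so $d_\beta(e(\alpha))=0$.

It now suffices to find a weakly separated family of at least $L/(48\gamma)$ arcs.

*Step 2: forks.* A *block of level $j$* is a dyadic interval of $2^j$ positions. Any two blocks are nested or disjoint. A block is a *$v$-fork* if both of its halves contain an occurrence of $v$.

The $v$-forks are the internal nodes of a full binary tree whose leaves are the occurrences of $v$. The child corresponding to a half is its only occurrence, if it has just one. Otherwise it is the smallest block containing all occurrences in that half. Counting forks separately for each $v$, there are at least $L-n$ in total.

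Call a fork *twin*, *thin* or *thick* according as two, one or none of its children are leaves. Let $c$ be the total number of twin forks. In any full binary tree the number of thick nodes is at most the number of twin nodes. Hence there are at most $c$ thick forks and at least $L-n-2c$ thin forks.

A twin $v$-fork contains exactly one arc of $v$. Order these arcs by the level of their fork, and take the fork as $R(\alpha)$. An earlier arc lies in a block of no higher level, so it is contained in $R(\alpha)$ or disjoint from it. This gives a weakly separated family of size $c$. We may therefore assume that
$$
c<L/(48\gamma). \tag{7}
$$

*Step 3: arcs from chains.* The thin forks split into *chains*, which are maximal paths of thin nodes in their trees. The lowest fork of a chain has a twin or thick child, and different chains have different such children. So there are at most $2c$ chains.

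Divide each chain into consecutive triples, leaving out at most two forks. By (7) and $n\le L/4$, the number of triples is at least
$$
(L-n-6c)/3\ge L/6.
$$

Consider a triple $I_1\subset I_2\subset I_3$ of $v$-forks. Let $J$ be the half of $I_1$ that contains at least two occurrences of $v$. Each of the three forks adds one occurrence, so $I_3\setminus J$ contains exactly three. At least two lie on the same side of $J$. Choose an arc $\alpha\subseteq I_3\setminus J$ of $v$ on that side.

We attach the following data to $\alpha$.

- Its *core* is $J(\alpha):=J$, and its *side* is left or right of $J$.
- Its *span* is the integer interval from the level of $I_1$ to the level of $I_3$.
- Its *height* is the largest $i$ such that the span contains a multiple of $2^i$.

A span lies in $[1,H]$ and contains an even number, so the height lies in $[1,\gamma]$.

*Step 4: selection.* Select the arcs with the most common pair of height and side. At least $L/(12\gamma)$ arcs are selected. Let $i$ be their height. By symmetry, assume that each lies to the right of its core.

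Put $j_t:=(t+1)2^{i+1}$ for $t\ge-1$. The span of a selected arc contains a multiple of $2^i$ but no multiple of $2^{i+1}$. For a unique $t\ge0$, it therefore lies strictly between $j_{t-1}$ and $j_t$ and contains their midpoint. Call $t$ the *tier* of the arc.

Triples in one chain have disjoint spans. Hence the tiers of the selected arcs of a chain increase strictly as one moves up the chain.

From each chain, discard the selected arc of highest tier, if there is one. By (7), the remaining family $\mathcal A$ has size at least
$$
L/(12\gamma)-2c\ge L/(24\gamma).
$$

*Step 5: other arcs of the same coordinate.* Let $\alpha\in\mathcal A$ be an arc of $v$, with tier $t$ and triple $I_1\subset I_2\subset I_3$. Its chain has a selected arc $\alpha^+$ of higher tier. The core $J(\alpha^+)$ contains $I_3$ and has level at least $j_t$. Therefore the block $B(\alpha)$ of level $j_t$ containing $I_3$ exists and lies in $J(\alpha^+)$. We claim:
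$$
\text{every other selected arc of }v\text{ with tier at most }t\text{ that meets }B(\alpha)\text{ lies in }J(\alpha). \tag{8}
$$

Let $\beta$ be such an arc. The top fork of its triple has level below $j_t$ and meets $B(\alpha)$. It thus lies in $B(\alpha)\subseteq J(\alpha^+)$.

The $v$-forks inside $J(\alpha^+)$ are the proper descendants of the lowest fork in the triple of $\alpha^+$. Since every fork of the chain is thin, each such descendant either lies in $J(\alpha)$ or belongs to the chain, at or above $I_1$. If the top fork of $\beta$ were of the second kind, then $\beta$ would equal $\alpha$ or have a higher tier. So that fork lies in $J(\alpha)$, which proves (8).

*Step 6: the order.* Let $R(\alpha)$ be the part of $B(\alpha)$ to the right of $J(\alpha)$. It contains $\alpha$. Order $\mathcal A$ by increasing tier. Within a tier, order by decreasing right endpoint of the core, breaking ties arbitrarily. Let $\beta$ precede $\alpha$, and let $t$ be the tier of $\alpha$.

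If $\beta$ has a lower tier, it lies in a block of level $j_{t-1}$. Both $J(\alpha)$ and $B(\alpha)$ have level at least $j_{t-1}$, so $R(\alpha)$ is a union of such blocks. Hence $\beta$ is contained in $R(\alpha)$ or disjoint from it.

If $\beta$ has tier $t$, then $B(\beta)$ and $B(\alpha)$ are disjoint or equal. In the first case $\beta$ is disjoint from $R(\alpha)$. In the second case the order gives $\beta\subseteq R(\beta)\subseteq R(\alpha)$.

Finally, $R(\alpha)$ is disjoint from $J(\alpha)$. By (8), no earlier arc inside $R(\alpha)$ belongs to the coordinate of $\alpha$. Thus $\mathcal A$ is weakly separated, and Step 1 completes the proof. ∎
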